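\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\pd}{\partial}
\newcommand{\E}{\mathrm{E}}
\newcommand{\X}{\mathbb{X}_n}
\newcommand{\hth}{\hat\theta}
\newcommand{\hga}{\hat\gamma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\title{A short derivation of the probability and moment matching equations on one-sided truncated families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching priors make a Bayesian procedure agree with a frequentist one to higher order. Yoshioka and Tanaka found the differential equations for probability and moment matching priors on one-sided truncated families with any number of regular parameters. They showed that, on truncated exponential families, both equations for the truncation parameter are expressed by one Lie derivative. Their proof rests on a second-order tensor expansion of the joint posterior density.

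We prove these results without that expansion. The truncation parameter is removed first, by integration by parts, and then only the mean and covariance of the regular parameter contribute. The outcome is one scalar formula for the posterior tail probability, in which the common vector field is already visible. Integrating this formula gives the moment matching equation. Comparing it with the sampling probability, which we compute from an exact exponential pivot, gives the probability matching equation.
\end{abstract}

\noindent\textbf{Keywords:} Bayesian statistics, truncated family, probability matching prior, moment matching prior, Lie derivative

\noindent\textbf{MSC Classification:} Primary 62F15; Secondary 62B11, 62E20

\section{Introduction}

A Bayesian analysis needs a prior even when little is known about the parameters. One way to choose it is to ask for agreement with frequentist theory. A probability matching prior makes posterior probabilities agree with sampling probabilities \citep{WP,Peers,DG,DM}. A moment matching prior makes the posterior mean agree with the maximum likelihood estimator \citep{GL}.

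Both criteria have been studied in models whose support depends on a parameter. For one regular nuisance parameter, \citet{Ghosal} treats probability matching and \citet{Hashimoto} treats moment matching. \citet{YT}, cited below as YT, allow any number of regular parameters in a one-sided truncated family. Their Theorems 2 and 3 give the matching equations. Their main conclusion is that, on a truncated exponential family, the two equations for the truncation parameter involve the Lie derivative along the same vector field $\chi$. This determines both priors on the integral curves of $\chi$ (their Theorem 4).

The proof in YT expands the joint posterior density to order $1/n$. The coefficient at that order has nine terms, which involve fourth derivatives of the likelihood, sixth Gaussian moments and symmetrizer matrices. Sampling probabilities are then obtained by the shrinkage argument.

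The present paper proves all three theorems by a shorter route. The score of the truncation parameter is positive and does not depend on the data, so this parameter can be integrated out by parts before anything else is expanded. What remains is the posterior mean of a smooth scalar function of the regular parameter, and two moments suffice to find it. A single tail formula then serves both matching criteria. The same two moments give the sampling probability, so the shrinkage argument is not needed either. For the truncation parameter, and hence for the Lie derivative theorem, we use only Taylor's formula, integration by parts and moment bounds for sample means. A general Edgeworth theorem is quoted once, for probability matching of a regular parameter.

The tools have precedents. The two-moment approximation of a posterior mean is due to \citet{Lindley}, and posterior expansions by integration by parts appear in \citet{Woodroofe}. In regular models, \citet{Stein} computes coverage probabilities directly, and \citet{DKY} derive matching conditions by comparing posterior and sampling means. Conditioning on the sample minimum and stochastic expansions of the estimators are standard for truncated families \citep{BarLev,Akahira,AO}. The field $\chi$ and its description by expectation parameters belong to YT.

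Our statements differ from those printed in YT in three respects. We make the regularity conditions explicit. We correct the sign of one term, which vanishes on exponential families (Remark~\ref{rem:sign}). Finally, the definitions in YT ask for two remainders that are smaller than their proofs provide. We obtain the orders in their proofs and show that these cannot be improved in general (Remarks~\ref{rem:pm} and~\ref{rem:mm}).

Section~\ref{sec:model} fixes the model and notation. Sections~\ref{sec:pm} and~\ref{sec:mm} treat the two types of matching priors, Section~\ref{sec:lie} derives the Lie derivative form, and Section~\ref{sec:end} concludes. The asymptotic calculations are in the appendices.

\section{One-sided truncated families}\label{sec:model}

Let $\Theta\subset\mathbb R^d$ be open and let $I=(I_1,I_2)$. A \emph{one-sided truncated family} (oTF) has densities
\[
 p(x;\theta,\gamma)=q(x;\theta)e^{-\psi(\theta,\gamma)}\mathbf 1_{[\gamma,I_2)}(x),
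 \qquad (\theta,\gamma)\in\Theta\times I,
\]
where $q>0$, $\psi$ is smooth and $\theta$ is identifiable. It is a \emph{one-sided truncated exponential family} (oTEF) if $\log q=\theta^iF_i(x)+M(x)$. We write $\pd_i=\pd/\pd\theta^i$ and sum paired upper and lower indices over $1,\dots,d$. Put
\[
 c=-\pd_\gamma\psi=p(\gamma;\theta,\gamma)>0,\qquad l=\log p .
\]
Subscripts on $c$ and $l$ denote derivatives. Since $q(x;\theta)=c(\theta,x)e^{\psi(\theta,x)}$, the function $q$ is also smooth in $x$. Let
\[
 g_{ij}=-\E\,l_{ij},\qquad A_{ijk}=\E\,l_{ijk},\qquad \Gamma^{(e)}_{ij,k}=\E[l_{ij}l_k],\qquad g_{\gamma\gamma}=c^2 .
\]
The matrix $g_\theta=(g_{ij})$ has inverse $(g^{ij})$, and $\pi_J=c\sqrt{\det g_\theta}$. We write $g(\cdot,\cdot)$ and $A(\cdot,\cdot,\cdot)$ for the multilinear forms on $\mathbb R^d$. Our formulas involve one vector field and one scalar:
\begin{equation}\label{eq:chi}
 \chi=\pd_\gamma+\chi^j\pd_j,\quad \chi^j=c_ig^{ij},
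 \qquad\qquad J=g^{jk}\bigl(c_{jk}+\chi^iA_{ijk}\bigr).
\end{equation}
Set $\dv\chi=\pd_j\chi^j$. In YT, the quantities $c_i$, $c_{ij}$, $A_{ijk}$ are denoted by $A^{(1,1)}_i$, $A^{(2,1)}_{ij}$, $A^{(3,0)}_{ijk}$.

For an i.i.d.\ sample $\X=(X_1,\dots,X_n)$, the MLE of $\gamma$ is $\hga=\min_tX_t$. The MLE $\hth$ maximizes $\ell(\theta)=n^{-1}\sum_t l(X_t;\theta,\hga)$. A hat on an expression means that $c$, the prior and their derivatives are evaluated at $(\hth,\hga)$, and that $g_{ij}$ and $A_{ijk}$ are replaced by $-\pd_i\pd_j\ell(\hth)$ and $\pd_i\pd_j\pd_k\ell(\hth)$. On an oTEF, a hat is simply evaluation at the MLE. Define
\[
 W=n\{\psi(\theta,\gamma)-\psi(\theta,\hga)\}=n\int_\gamma^{\hga}c(\theta,y)\,dy .
\]
The likelihood equals $e^{n\ell(\theta)-W}$ for $\gamma\le\hga$. Moreover, $W$ is exactly standard exponential under $P_{\theta,\gamma}$, because $P_{\theta,\gamma}(X_1\ge x)=e^{\psi(\theta,x)-\psi(\theta,\gamma)}$.

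Priors $\pi$ are smooth positive densities with respect to $d\theta\,d\gamma$, possibly improper. At each true point $(\theta_0,\gamma_0)$ we assume the following conditions, of the kind usual in higher-order asymptotics.
\begin{itemize}
\item[(A1)] The model with $\gamma$ fixed is regular: $g_\theta$ is positive definite, $g_\theta$ and $A$ are smooth, and $\theta$-derivatives pass under the integral sign. Near $\theta_0$, the $\theta$-derivatives of $\log q(X_1;\theta)$ of orders $1$ to $5$ are bounded by a variable with finite moments of all orders.
\item[(A2)] For each $r>0$, $P(|\hth-\theta_0|>r)=O(n^{-2})$.
\item[(A3)] For each neighborhood $V$ of the true point, $\E_\pi[(1+|\theta|+|\gamma|)\mathbf 1_{V^c}\mid\X]=O_p(n^{-3})$.
\end{itemize}
Condition (A1) gives the Bartlett identities, in particular
\begin{equation}\label{eq:bartlett}
 \E\,l_i=0,\qquad \E[l_il_j]=g_{ij},\qquad \pd_kg_{ij}=-A_{ijk}-\Gamma^{(e)}_{ij,k}.
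\end{equation}

Let $B$ be the closed ball of a small radius $r$ about $\theta_0$, chosen so that any two values of $c$ on $B\times[\gamma_0-r,\gamma_0+r]$ have ratio at least $3/4$. By (A1), (A2) and Markov's inequality, the following hold outside an event of probability $O(n^{-2})$:
\begin{itemize}
\item the MLE is within $r/2$ of the true point;
\item the derivatives of $\ell$ of orders $1$ to $5$ are bounded on $B$ by a constant;
\item $-\nabla^2\ell\ge aI_d$ on $B$ for a constant $a>0$.
\end{itemize}
We always work on this event. There $|\hth-\theta_0|\le|\nabla\ell(\theta_0)|/a$, so every hatted quantity differs from its true value by $O_p(n^{-1/2})$.

On an oTEF, these conditions require only that the posterior be proper with a finite mean after some fixed number of observations. Indeed, (A1) holds because $F(X_1)$ has exponential moments and $\theta$ is identifiable. Condition (A2) holds because the equation $\nabla_\theta\psi(\hth,\hga)=\bar F$ makes $\hth$ locally a smooth function of $(\bar F,\hga)$. For (A3), consider the mean log-likelihood of the remaining observations, omitting the term $M$. It is concave in $\theta$ and increasing in $\gamma$. It converges locally uniformly to a function whose only maximum on $\{\gamma\le\gamma_0\}$ is the true point. Its supremum on $V^c\cap\{\gamma\le\hga\}$ therefore eventually lies a fixed amount below its infimum on a small box in $\{\gamma\le\gamma_0\}$. Hence the expectation in (A3) is exponentially small.

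\begin{example}[Truncated exponential distributions]
For $p=\theta e^{-\theta(x-\gamma)}$ on $x\ge\gamma$, we have $c=\theta$, $g_{11}=\theta^{-2}$ and $A_{111}=2\theta^{-3}$. Thus $\chi=\pd_\gamma+\theta^2\pd_\theta$ and $J=\dv\chi=2\theta$.
\end{example}

\section{Probability matching priors on one-sided truncated families}\label{sec:pm}

Fix a component $i$ and put
\[
 T=n\hat c\,(\gamma-\hga),\qquad Z=\sqrt n\,(\theta^i-\hth^i)/\sqrt{\hat g^{ii}} .
\]
A prior is \emph{probability matching for $\gamma$} if the posterior and sampling distribution functions of $T$ differ by $o_p(n^{-1})$ at every argument and every true point. It is \emph{probability matching for $\theta^i$} if those of $Z$ differ by $o_p(n^{-1/2})$. Since $T\le0$, only the events $\{T\le-s\}$ with $s>0$ matter. With $\Phi$ and $\phi$ the standard normal distribution function and density, write
\[
 \Phi_n(z;k_1,k_3)=\Phi(z)-n^{-1/2}\{k_1+k_3(z^2-1)/6\}\phi(z).
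\]
The next lemma contains all that we need about the posterior.

\begin{lemma}\label{lem:post}
Let $\rho=\pi/c$ and $\beta_j=\pd_j\log\rho+\frac12A_{jkm}g^{km}$. For $s\ge0$,
\begin{equation}\label{eq:tail}
 P_\pi(T\le-s\mid\X)=e^{-s}\Bigl[1-\frac{s}{nc}\Bigl\{\chi\log\rho+\frac J2-\frac s2\,\chi\log c\Bigr\}\Bigr]^{\wedge}+O_p(n^{-2}),
\end{equation}
and the integral of the remainder over $s\ge0$ is also $O_p(n^{-2})$. Moreover, with $v^j=g^{ij}/\sqrt{g^{ii}}$,
\begin{align}
 \E_\pi[\theta^i\mid\X]&=\hth^i+n^{-1}\hat g^{ij}\hat\beta_j+O_p(n^{-2}),\label{eq:mean}\\
 P_\pi(Z\le z\mid\X)&=\Phi_n\bigl(z;v^j\beta_j,A(v,v,v)\bigr)+O_p(n^{-1}).\label{eq:postZ}
\end{align}
\end{lemma}

Appendix~\ref{app:post} proves the lemma. Comparison with the sampling probabilities gives the matching equations.

\begin{theorem}\label{thm:pm}
On an oTF, $\pi$ is probability matching for $\gamma$ if and only if
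\begin{equation}\label{eq:pmg}
 \chi\log(\pi/c)+\dv\chi=0 .
\end{equation}
It is probability matching for $\theta^i$ if and only if
\begin{equation}\label{eq:pmt}
 \frac{g^{ij}}{\sqrt{g^{ii}}}\,\pd_j\log\pi+\pd_j\Bigl(\frac{g^{ij}}{\sqrt{g^{ii}}}\Bigr)=0 .
\end{equation}
The matching errors are then $O_p(n^{-3/2})$ and $O_p(n^{-1})$, respectively.
\end{theorem}

A reader who grants the shrinkage argument, as YT do, can read both equations from Lemma~\ref{lem:post}. That argument turns a prior-dependent term $\xi\log\pi$, where $\xi$ is a vector field, into the condition $\dv(\pi\xi)=0$. Here $\xi=\chi/c$ in \eqref{eq:tail} and $\xi=v^j\pd_j$ in \eqref{eq:postZ}. The shrinkage argument presupposes that the sampling probability has an expansion, however. Appendix~\ref{app:pm} gives a direct proof that does not assume this.

\begin{remark}\label{rem:sign}
We have $\dv\chi=c_{ij}g^{ij}-\chi^jg^{km}\pd_mg_{jk}$. The Levi-Civita coefficients satisfy $\pd_mg_{jk}=\pd_jg_{km}+\Gamma^g_{mk,j}-\Gamma^g_{kj,m}$. Thus \eqref{eq:pmg} reads
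\[
 \chi\log\pi=\pd_\gamma\log c-c_{ij}g^{ij}+\chi^j\bigl\{\pd_j\log c+\pd_j\log\det g_\theta+(\Gamma^g_{mk,j}-\Gamma^g_{kj,m})g^{km}\bigr\}.
\]
This is equation (6) of YT, except that they print the last term with a minus sign. Their Appendix B reaches an equation equivalent to \eqref{eq:pmg}, and the sign changes only in the final rewriting. The term vanishes when $d=1$ and on every oTEF.
\end{remark}

\begin{remark}\label{rem:pm}
YT define matching for $\gamma$ with error $O_p(n^{-2})$, while their proof has error $O_p(n^{-3/2})$. Theorem~\ref{thm:pm} shows that \eqref{eq:pmg} is necessary under either definition. The smaller error is not attainable in general. For the Pareto family $q=x^{-\theta-1}$, the coefficient of $s^2e^{-s}/n$ in \eqref{eq:tail} is $(1-1/\hth)/2$ for every prior. For all but at most one $s>0$, the posterior probability therefore has random fluctuations of exact order $n^{-3/2}$. The sampling probability is not random, so the two cannot agree to $O_p(n^{-2})$.
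\end{remark}

\begin{example}[Truncated exponential distributions, continued]
For $\pi=\theta^b$, equation \eqref{eq:pmg} gives $b=-1$. As a check, the posterior and sampling probabilities of $\{T\le-s\}$ are exactly $(1+s/n)^{-(n+b)}$ and $(1+s/n)^{-(n-1)}$.
\end{example}

\section{Moment matching priors on one-sided truncated families}\label{sec:mm}

Let $\hga_\pi$ and $\hth_\pi$ be the posterior means, and let $\hga^*=\hga-1/(n\hat c)$ be the bias-adjusted MLE. A prior is \emph{moment matching for $\gamma$} if $\hga_\pi-\hga^*=o_p(n^{-2})$ at every true point. It is \emph{moment matching for $\theta$} if $\hth_\pi-\hth=o_p(n^{-1})$ at every true point.

\begin{theorem}\label{thm:mm}
On an oTF, $\pi$ is moment matching for $\gamma$ if and only if
\begin{equation}\label{eq:mmg}
 \chi\log(\pi/c^2)+J/2=0 .
\end{equation}
The error is then $O_p(n^{-5/2})$, and it is $O_p(n^{-3})$ on an oTEF. The prior is moment matching for $\theta$ if and only if
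\begin{equation}\label{eq:mmt}
 \pd_j\log(\pi/\pi_J)-\tfrac12\Gamma^{(e)}_{km,j}g^{km}=0\qquad(j=1,\dots,d).
\end{equation}
The error is then $O_p(n^{-3/2})$.
\end{theorem}

The proof, in Appendix~\ref{app:mm}, consists of integrating \eqref{eq:tail} and rewriting \eqref{eq:mean}. After substitution of \eqref{eq:chi}, these are equations (8) and (9) of YT.

\begin{remark}\label{rem:mm}
YT define matching for $\gamma$ with error $O_p(n^{-3})$, while their proof has error $O_p(n^{-5/2})$. The latter is sharp on a general oTF. Suppose that $d=1$, $c_1\ne0$, and $l_{111}$ is not an affine function of $l_1$ and $l_{11}$. Then the hatted coefficient in \eqref{eq:gmean} below fluctuates at exact order $n^{-1/2}$ for every prior, because it contains $\hat A_{111}$.
\end{remark}

\begin{example}[Truncated exponential distributions, continued]
For $\pi=\theta^b$, equation \eqref{eq:mmg} gives $b=1$. This agrees with the exact formula $\hga_\pi=\hga-1/\{(n+b-1)\hth\}$.
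\end{example}

\section{The Lie derivative common to the two matching priors}\label{sec:lie}

We now take an oTEF. Let $\eta_i=\pd_i\psi=\E F_i(X_1)$ be the expectation parameters. Since $\psi$ is strictly convex in $\theta$, the pair $(\eta,\gamma)$ is a coordinate system. Let $\mathcal P_{e,\eta_0}$ be the one-dimensional submodel $\{\eta=\eta_0\}$. As in YT, a matching prior on $\mathcal P_{e,\eta_0}$ means a solution of the matching equation of the full model along this curve. On functions, the Lie derivative is $\mathcal L_\chi f=\chi f$.

\begin{theorem}\label{thm:lie}
On an oTEF, the probability and moment matching conditions for $\gamma$ are, respectively,
\begin{align*}
 \mathcal L_\chi\bigl\{\log\pi-\log\det g_\theta-\tfrac12\log g_{\gamma\gamma}\bigr\}&=0,\\
 \mathcal L_\chi\bigl\{\log\pi-\tfrac12\log\det g_\theta-\log g_{\gamma\gamma}\bigr\}&=0.
\end{align*}
On each connected component of $\mathcal P_{e,\eta_0}$, the two matching priors exist and are unique up to constant factors:
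\[
 \pi^\gamma_{\mathrm{PM}}\propto(\det g_\theta)\sqrt{g_{\gamma\gamma}},\qquad
 \pi^\gamma_{\mathrm{MM}}\propto\sqrt{\det g_\theta}\;g_{\gamma\gamma}.
\]
\end{theorem}

\begin{proof}
Here $g_{jk}=\pd_j\pd_k\psi$. Hence $c_{jk}=-\pd_\gamma g_{jk}$, and $\pd_ig_{jk}=-A_{ijk}$ is symmetric in its three indices. Therefore
\[
 \dv\chi=c_{jk}g^{jk}-\chi^jg^{km}\pd_mg_{jk}=J=-g^{jk}\,\chi g_{jk}=-\chi\log\det g_\theta .
\]
Substituting this and $g_{\gamma\gamma}=c^2$ in \eqref{eq:pmg} and \eqref{eq:mmg} gives the two conditions. Next, $\chi\gamma=1$ and $\chi\eta_i=-c_i+\chi^jg_{ji}=0$. So $\chi$ is differentiation in $\gamma$ with $\eta$ fixed. Each condition thus says that the expression in braces is locally constant on $\mathcal P_{e,\eta_0}$.
\end{proof}

\begin{example}[Truncated exponential distributions, continued]
The submodels are the curves on which $\gamma+1/\theta$ is constant. On each of them, $\pi^\gamma_{\mathrm{PM}}\propto1/\theta$ and $\pi^\gamma_{\mathrm{MM}}\propto\theta$.
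\end{example}

\section{Concluding remarks}\label{sec:end}

Formula \eqref{eq:tail} explains why the two criteria share a vector field. To order $1/n$, the posterior law of $T$ depends on the prior only through $\chi\log\pi$, and this holds on every oTF. The exponential structure is needed only to identify $\dv\chi$ and $J$ with $-\chi\log\det g_\theta$ and to supply the first integrals $\eta$. Our proof uses the fact that the score of $\gamma$ does not depend on the data. We have not treated the wider class of \citet{Ghosal}, where this can fail.

\appendix

\section{Proof of Lemma \ref{lem:post}}\label{app:post}

By (A3), restricting the prior to $B\times[\gamma_0-r,\gamma_0+r]$ changes posterior probabilities and the means of $\theta$ and $\gamma$ by $O_p(n^{-3})$. It changes the mean of $T$ by $O_p(n^{-2})$. We may therefore make this restriction.

First, we remove $\gamma$. Since $\pd_\gamma e^{-W}=nc\,e^{-W}$, two integrations by parts give, for $\gamma_0-r\le y\le\hga$,
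\begin{equation}\label{eq:parts}
 n\int_{\gamma_0-r}^{y}\pi e^{-W}d\gamma
 =\Bigl\{\rho-\frac{\pd_\gamma\rho}{nc}+O(n^{-2})\Bigr\}e^{-W}\Big|_{\gamma=y}+O(e^{-W})\Big|_{\gamma=\gamma_0-r}.
\end{equation}
Take $y=\hga$. Up to a factor $1+O(n^{-2})$, which we may drop, the posterior density of $\theta$ is proportional to $\rho_ne^{n\ell}$, where $\rho_n=\rho-\pd_\gamma\rho/(nc)$ at $(\theta,\hga)$.

Next take $y=\hga-s/(n\hat c)$, and put $R=c(\theta,\hga)/\hat c$. Then
\begin{equation}\label{eq:event}
 T\le-s\iff W\ge w_s,\qquad
 w_s=n\int_y^{\hga}c(\theta,x)\,dx=sR-\frac{s^2c_\gamma}{2n\hat c^2}+O\Bigl(\frac{s^3}{n^2}\Bigr).
\end{equation}
The ratio of the two instances of \eqref{eq:parts} is
\begin{equation}\label{eq:cond}
 P_\pi(T\le-s\mid\theta,\X)=e^{-sR}\Bigl\{1-\frac{s}{n\hat c}\,\pd_\gamma\log\rho+\frac{s^2c_\gamma}{2n\hat c^2}\Bigr\}+O(n^{-2}e^{-s/2}),
\end{equation}
where unhatted functions are evaluated at $(\theta,\hga)$. The remainder is uniform in $\theta\in B$ and $s\ge0$. Indeed, the bounds $w_s\ge3s/4$ and $R\ge3/4$ absorb all powers of $s$. The endpoint $\gamma_0-r$ corresponds to a value $s_*$ of order $n$ and contributes $O(e^{-3s_*/4})$. For $s>s_*$, both sides are $O(n^{-2}e^{-s/2})$.

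Second, we average over $\theta$. In the rest of this appendix, $\E$ refers to the density proportional to $\rho_ne^{n\ell}$ on $B$, and $\delta=\theta-\hth$. Since $\ell(\hth)-\ell(\theta)$ lies between two positive multiples of $|\delta|^2$, we have $\E|\delta|^k=O(n^{-k/2})$. For a polynomial $h(\delta)$, integration by parts gives
\[
 \E[h\,\pd_j\ell]=-n^{-1}\E[\pd_jh+h\,\pd_j\log\rho_n]
\]
up to an exponentially small boundary term. On the left, insert
\begin{equation}\label{eq:score}
 \pd_j\ell(\theta)=-\hat g_{jk}\delta^k+\tfrac12\hat A_{jkm}\delta^k\delta^m+(\text{a cubic form in }\delta)+O(|\delta|^4).
\end{equation}
The choice $h=1$ shows that $\E\delta=O(n^{-1})$. The choice $h=\delta^k\delta^m$ then shows that all third moments are $O(n^{-2})$. With these bounds, $h=\delta^k$ and $h=1$ give in turn
\[
 \E[\delta^j\delta^k]=n^{-1}\hat g^{jk}+O(n^{-2}),\qquad \E\delta^k=n^{-1}\hat g^{kj}\hat\beta_j+O(n^{-2}).
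\]
This proves \eqref{eq:mean}. By Taylor's formula, it also gives Lindley's approximation
\[
 \E f=f(\hth)+n^{-1}\hat g^{jk}\bigl(\hat\beta_j\,\pd_kf+\tfrac12\pd_j\pd_kf\bigr)(\hth)+O(n^{-2}\|f\|_{C^4(B)}).
\]
For $f=e^{-sR}$, this reads
\[
 \E e^{-sR}=e^{-s}\Bigl[1-\frac s{nc}\Bigl\{\chi^j\pd_j\log\rho+\frac J2-\frac s2\,\chi^j\pd_j\log c\Bigr\}\Bigr]^\wedge+O(n^{-2}e^{-s/2}).
\]
The two terms of order $1/n$ in \eqref{eq:cond} may be evaluated at $\hth$ with the same error. They supply the component $\pd_\gamma$ of $\chi$. This proves \eqref{eq:tail}, with an integrable remainder.

Finally, put $u=\sqrt n\,\delta$. By Taylor's formula, $\rho_ne^{n\ell}$ divided by its value at $\hth$ equals
\[
 e^{-\hat g(u,u)/2}\Bigl[1+n^{-1/2}\bigl\{u^j\pd_j\log\rho+\tfrac16A(u,u,u)\bigr\}^\wedge\Bigr]+O\bigl(n^{-1}(1+|u|^6)e^{-a|u|^2/2}\bigr).
\]
The correction is odd in $u$, so it does not affect the normalization. Under the Gaussian factor, $u=\hat vZ+u'$, where $Z$ is standard normal and $u'$ is independent of $Z$, centered, with covariance $\hat g_\theta^{-1}-\hat v\hat v^\top$. The conditional mean of the braces given $Z$ is therefore $\{v^j\beta_jZ+A(v,v,v)(Z^3-3Z)/6\}^\wedge$. Integrating over $Z\le z$ and removing the hats proves \eqref{eq:postZ}. \qed

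\section{Proof of Theorem \ref{thm:pm}}\label{app:pm}

Now $(\theta,\gamma)$ is the true point, $\E$ is the sampling expectation, and $\delta=\theta-\hth$. One expansion serves both parts of the theorem. Let $Y(x)$ collect the centered $\theta$-derivatives of $l(x;\theta,\gamma)$ of orders $1$ to $4$. Bars denote sample means. Put $\eps=|\bar Y|+n^{-1/2}$, so that $\E\eps^k=O(n^{-k/2})$ for all $k$. We may assume $\eps\le n^{-3/8}$, since the complement has probability $O(n^{-k})$ for all $k$.

Suppose that $n(\hga-\gamma)$ is bounded. Then $\pd_j\ell(\theta)=\bar l_j+(\hga-\gamma)c_j+O(n^{-2})$, so $\delta=O(\eps)$. Taylor's formula gives
\[
 \hth^j-\theta^j=g^{jm}\bar l_m+O(\eps^2),\qquad
 \hat g_{ij}-g_{ij}=-(\bar l_{ij}+g_{ij})-A_{ijk}g^{km}\bar l_m+O(\eps^2).
\]
By \eqref{eq:bartlett}, the summands of these two sample means have covariances $\pd_k\theta^j$ and $\pd_kg_{ij}$ with $l_k$. Let $v$ be any smooth $\mathbb R^d$-valued function of $\theta$, $\gamma$ and $g_\theta$. By the chain rule, there are linear forms $\varphi^j$ such that
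\begin{equation}\label{eq:infl}
 \hat v^j=v^j+\varphi^j(\bar Y)+O(\eps^2),\qquad \E[\varphi^j(Y)\,l_k]=\pd_kv^j .
\end{equation}
Multiplying \eqref{eq:score} by $\hat v^j$, we obtain
\begin{equation}\label{eq:stoch}
 \hat g(\hat v,\delta)=L(\bar Y)+Q(\bar Y)-(\hga-\gamma)v^jc_j+O(\eps^3),
\end{equation}
with the linear and quadratic forms
\[
 L(Y)=-v^jl_j,\qquad Q(Y)=-\varphi^j(Y)\,l_j+\tfrac12A(v,g_\theta^{-1}\nabla l,g_\theta^{-1}\nabla l).
\]
From $p(\gamma;\theta,\gamma)=c$ and \eqref{eq:infl},
\begin{equation}\label{eq:LQ}
 L(Y(\gamma))=-v^jc_j/c,\qquad \E L^2=g(v,v),\qquad \E Q=-\pd_jv^j+\tfrac12v^jA_{jkm}g^{km}.
\end{equation}

\subsection{The truncation parameter}

Fix $s>0$. Take $v^j=\chi^j/c$, and put $\tau=g(v,v)=v^jc_j/c$. On $\{W\le2s\}$ we have $\hga-\gamma=W/(nc)+O(n^{-2})$, so \eqref{eq:stoch} gives
\[
 R-1=\hat g(\hat v,\delta)+\frac{c_{jk}\delta^j\delta^k}{2c}+O(\eps^3)=L(\bar Y)+Q_1(\bar Y)-\frac{\tau W}n+O(\eps^3).
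\]
Here $Q_1$ is a quadratic form with $\E Q_1=\E Q+c_{jk}g^{jk}/(2c)=-\pd_jv^j+J/(2c)$. Solving the inequality in \eqref{eq:event} for $W$, we find that $\{T\le-s\}$ lies between the two events
\begin{equation}\label{eq:sandwich}
 W\ge s+D(\bar Y)\pm C\eps^3,\qquad D=s(L+Q_1)-\frac{s^2}n\Bigl(\tau+\frac{c_\gamma}{2c^2}\Bigr),
\end{equation}
for a constant $C$. This remains true on $\{W>2s\}$, where all three events occur.

To separate $W$ from $\bar Y$, we round the smallest observations. Call $X_t$ \emph{low} if $n\{\psi(\theta,\gamma)-\psi(\theta,X_t)\}<2s$. Low observations lie within $O(1/n)$ of $\gamma$. Their number $N$ is binomial with success probability $1-e^{-2s/n}$, so each moment of $N$ is bounded in $n$. Let $\tilde Y$ be the value of $\bar Y$ after every low observation is moved to $\gamma$. Then $\bar Y-\tilde Y=O(N/n^2)$, and $P(N>\sqrt n)=O(n^{-k})$ for all $k$. After enlarging $C$, we may thus replace $\bar Y$ by $\tilde Y$ in \eqref{eq:sandwich} and in $\eps$.

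Given the rounded sample, the low observations are i.i.d. For $0\le w\le2s$, the conditional probability of $\{W\ge w\}$ is therefore
\[
 G(w)=\Bigl(\frac{e^{-w/n}-e^{-2s/n}}{1-e^{-2s/n}}\Bigr)^N .
\]
Its first three derivatives are $O(N^3)$, uniformly in $w$. Taylor's formula and the Cauchy--Schwarz inequality now give
\begin{equation}\label{eq:G}
 P_{\theta,\gamma}(T\le-s)=\E\bigl[G(s)+G'(s)D(\tilde Y)+\tfrac12s^2G''(s)L(\tilde Y)^2\bigr]+O(n^{-3/2}).
\end{equation}

It remains to insert two moments. Since $\E Y=0$, the mean of $Y$ given that the observation is not low is $-2sY(\gamma)/n+O(n^{-2})$. Hence
\[
 n\E[\tilde Y\mid N]=(N-2s)Y(\gamma),\qquad n\E[\tilde Y\tilde Y^\top\mid N]=\E[YY^\top],
\]
each up to $O((1+N^2)/n)$. We also have the exact identities
\[
 \E G(w)=e^{-w},\qquad \E[NG(w)]=\E[N\mathbf 1_{W\ge w}]=ne^{-w}\bigl(1-e^{-(2s-w)/n}\bigr).
\]
Differentiation gives $-\E G'(s)=\E G''(s)=e^{-s}$ and $-\E[NG'(s)]=(1+s)e^{-s}+O(n^{-1})$. By \eqref{eq:LQ}, the expectation in \eqref{eq:G} is thus
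\[
 e^{-s}\Bigl[1+\frac sn\Bigl(\tau+\pd_jv^j-\frac J{2c}\Bigr)+\frac{s^2}{2n}\Bigl(\tau+\frac{c_\gamma}{c^2}\Bigr)\Bigr]+O(n^{-2}).
\]
Here $c(\tau+\pd_jv^j)=\dv\chi$ and $c\tau+c_\gamma/c=\chi\log c$. Subtracting from \eqref{eq:tail} and removing the hats, we get
\[
 P_\pi(T\le-s\mid\X)-P_{\theta,\gamma}(T\le-s)=-\frac{se^{-s}}{nc}\bigl\{\chi\log(\pi/c)+\dv\chi\bigr\}+O_p(n^{-3/2}).
\]
This proves the assertions about $\gamma$.

\subsection{The regular parameter}

We use the following special case of the Edgeworth expansion for symmetric statistics of \citet{BGZ}.
\begin{quote}
Let $\bar Y$ be the mean of $n$ i.i.d.\ centered vectors with all moments finite. Let $H=L+Q+K$ be the sum of a linear, a quadratic and a cubic form, with $\E L(Y)^2=1$. Suppose that the law of $L(Y)$ dominates $\kappa$ times Lebesgue measure on an interval of length $\kappa>0$, which implies Cram\'er's condition. Then
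\[
 P(\sqrt nH(\bar Y)\le z)=\Phi_n\bigl(z;\ \E Q,\ \E L^3+6Q(\E[L(Y)Y])\bigr)+O(n^{-1}).
\]
The constant depends only on $\kappa$, the dimension, and bounds for the moments and coefficients.
\end{quote}

Take $v^j=g^{ij}/\sqrt{g^{ii}}$, so that $g(v,v)=1$ and $Z=\sqrt n\,\hat g(\hat v,\delta)$. Condition on $\hga=y$, with $y$ near $\gamma$. The other $n-1$ observations are then i.i.d.\ from $P_{\theta,y}$. Apply \eqref{eq:stoch} with $y$ in place of $\gamma$, and carry Taylor's formula one order further. This gives $Z=\sqrt nH(\bar Y)+O(\sqrt n\,\eps^4)$, where $H=L+Q+K$ and the cubic form $K$ need not be computed. The error is $O(n^{-1})$ because $\eps\le n^{-3/8}$.

Regard $H(\bar Y)$ as a polynomial in the mean of the other $n-1$ observations. It then has constant term $L(Y(y))/n+O(n^{-2})$, and its other coefficients change by $O(1/n)$. The function $x\mapsto L(Y(x))$ is smooth and nonconstant, so its derivative stays away from zero on some compact interval in $(\gamma,I_2)$. This persists under small changes of $y$ and of the coefficients. The quoted expansion therefore applies, after a rescaling by $1+O(1/n)$, uniformly for $y$ near $\gamma$. By \eqref{eq:LQ}, its first coefficient is
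\[
 k_1=L(Y(y))+\E Q=v^j\beta_j-\bigl(v^j\pd_j\log\pi+\pd_jv^j\bigr).
\]

For the other coefficient, put $\dot g=v^jv^kv^m\pd_mg_{jk}$, and let a subscript $v$ denote contraction with $v$. The Bartlett identity $\E[l_{vvv}+3l_{vv}l_v+l_v^3]=0$ and \eqref{eq:bartlett} give $\E L^3=-2A(v,v,v)-3\dot g$. Differentiating $g(v,v)=1$ and using \eqref{eq:infl}, we also find
\[
 Q(\E[L(Y)Y])=-g(v^k\pd_kv,v)+\tfrac12A(v,v,v)=\tfrac12\dot g+\tfrac12A(v,v,v).
\]
Thus $k_3=A(v,v,v)$, as in the posterior. Both coefficients are smooth in $y$, and $\E\min(\hga-\gamma,r)=O(1/n)$. Averaging over $\hga$ and subtracting from \eqref{eq:postZ} yields
\[
 P_\pi(Z\le z\mid\X)-P_{\theta,\gamma}(Z\le z)=-\frac{\phi(z)}{\sqrt n}\bigl(v^j\pd_j\log\pi+\pd_jv^j\bigr)+O_p(n^{-1}).
\]
This proves the assertions about $\theta^i$. \qed

\section{Proof of Theorem \ref{thm:mm}}\label{app:mm}

The integral of \eqref{eq:tail} over $s\ge0$ is the posterior mean of $-T$, which equals $n\hat c(\hga-\hga_\pi)$. Since $\int_0^\infty se^{-s}ds=1$ and $\int_0^\infty s^2e^{-s}ds=2$,
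\begin{equation}\label{eq:gmean}
 \hga_\pi-\hga^*=\frac1{n^2\hat c^2}\Bigl\{\chi\log\frac\pi{c^2}+\frac J2\Bigr\}^\wedge+O_p(n^{-3}).
\end{equation}
Removing the hats costs $O_p(n^{-5/2})$, which proves the criterion \eqref{eq:mmg}. On an oTEF the hat is evaluation at the MLE. Under \eqref{eq:mmg}, the leading term then vanishes exactly, and the error is $O_p(n^{-3})$.

By \eqref{eq:mean}, $\hth^i_\pi-\hth^i=n^{-1}g^{ij}\beta_j+O_p(n^{-3/2})$. So $\pi$ is moment matching for $\theta$ exactly when every $\beta_j$ vanishes. By \eqref{eq:bartlett},
\[
 A_{jkm}g^{km}=-\pd_j\log\det g_\theta-\Gamma^{(e)}_{km,j}g^{km}.
\]
Hence $\beta_j$ is the left side of \eqref{eq:mmt}. \qed

\end{document}
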